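# Learning curves for Gaussian process classification and density estimation: a Clarke–Barron theorem in infinite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the stochastic complexity and the Bayesian generalization error of Gaussian process (GP) models with non-Gaussian likelihoods, including the leading constants. For a target drawn from the prior, the first is a log-determinant of the Fisher operator and the second is the effective dimension divided by $2n$. This holds for every Hölder continuous kernel of infinite effective rank, however rough. The main tool is a comparison with a white noise model that also applies to non-Gaussian priors. For density estimation we treat fixed targets as well. As a consequence we prove the formula of Bialek, Nemenman and Tishby for the predictive information of the Bialek–Callan–Strong model.

## 1 Introduction

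GP priors are commonly combined with non-Gaussian likelihoods to learn class probabilities, count intensities and densities. The posterior then has no closed form. The exponents of the resulting learning curves are known in many cases, but the constants are not. Without the constants one cannot compare two likelihoods, two input distributions, or two kernels of equal smoothness. This paper computes them. We first describe the problem and earlier work.

**Parametric models.** For a regular model with $k$ parameters, prior density $\pi$ and Fisher matrix $J_\theta$, Clarke and Barron (1990) showed that the expected stochastic complexity is
$$\tfrac k2\log\tfrac{n}{2\pi e}+\tfrac12\log\det J_\theta-\log\pi(\theta)+o(1).$$
The corresponding learning curve is $k/(2n)$. The proof uses Laplace's method in fixed dimension.

**A prediction from field theory.** Bialek, Callan and Strong (1996) studied densities $p_f\propto e^f$ on an interval, with prior weight $\exp(-\frac\ell2\int f'^2)$. This is a Brownian prior. Bialek, Nemenman and Tishby (2001) made it their main example of a learning problem whose predictive information $I_n$ grows as a power of $n$. A saddle-point evaluation of a functional integral led them to
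$$I_n\sim\frac12\sqrt{\frac n\ell}\;\mathbb E\int\sqrt{p_f(x)}\,dx .\tag{1}$$
Nemenman and Bialek (2002) tested the theory numerically. To our knowledge, (1) has not been proved.

**Rigorous results in infinite dimensions.** Haussler and Opper (1997) and Yang and Barron (1999) bound cumulative risks using the metric structure of the model. For power laws, their upper and lower bounds have different constants. Van der Vaart and van Zanten (2008) obtain contraction rates for GP classification and density estimation. Seeger, Kakade and Foster (2008) give a log-determinant upper bound that uses the worst-case curvature of the likelihood. Sharp minimax constants are known for specially designed density estimators (Efroimovich and Pinsker, 1982), but they do not describe the Bayes predictor. Spectral formulas for GP learning curves, such as those of Sollich and Halees (2002), rely on the explicit posterior of regression with Gaussian noise.

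**Limits of Gaussian approximation.** In one dimension, density estimation is asymptotically equivalent to a white noise model when the Hölder smoothness exceeds $1/2$ (Nussbaum, 1996). Equivalence fails at $1/2$ (Brown and Zhang, 1998). Total variation guarantees for the Laplace approximation require dimension $o(\sqrt n)$ (Katsevich, 2023). The Brownian prior misses both conditions, since its paths are not $1/2$-Hölder and its effective dimension is of order $\sqrt n$. The effective dimension is at least this large for every Matérn prior with $\nu\le d/2$.

**Contributions.**

- For any prior satisfying a moment condition, $n$ observations from a regular model carry the same information as $(1\pm\varepsilon)n$ white noise observations in the Fisher metric of the target, up to a bounded number of nats (Theorem 4).
- For GP priors we obtain the stochastic complexity and the generalization error with no assumption on eigenvalue decay or eigenfunctions (Theorem 7). The statements concern the random quantities themselves as well as their means.
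- For density estimation we obtain both quantities for fixed targets, which may be smoother or rougher than the prior (Theorem 9).
- We evaluate the constants for all Matérn priors and prove (1) (Corollaries 10 and 11).

## 2 Stochastic complexity and generalization error

Let $\Omega=[0,1]^d$. Each $f\in C(\Omega)$ determines a distribution $P_f$, with a positive and jointly measurable density $p_f$ relative to a fixed measure. There are two main examples.

- **Conditional models.** An observation is $z=(x,y)$, where $x$ has a continuous density $\rho$ and $y\sim p(\cdot\mid f(x))$. We write $j(t)$ for the Fisher information of $p(\cdot\mid t)$.
- **Density estimation.** An observation is $z=x$, with density $p_f=e^f/\int_\Omega e^f$.

The sample $D_n=(z_1,\dots,z_n)$ is i.i.d. from $P_f$. The learner has prior $\Pi$, posterior $\Pi_n$ and predictive distribution $\hat P_n=\int P_g\,d\Pi_n(g)$.

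**Definition 1 (Stochastic complexity and generalization error).** The normalized stochastic complexity and the Bayesian generalization error are
$$F_n=-\log\int\prod_{i=1}^n\frac{p_g(z_i)}{p_f(z_i)}\,d\Pi(g),\qquad G_n=\mathrm{KL}(P_f\,\|\,\hat P_n).$$

Unless the target is declared fixed, $f\sim\Pi$ and $\mathbb E$ averages over the target and the data. Put $R_n(f)=\mathbb E[F_n\mid f]$ and $I_n=\mathbb EF_n$. Then $I_n$ is the mutual information between $f$ and $D_n$, which is the quantity in (1). We have $G_n=\mathbb E[F_{n+1}-F_n\mid f,D_n]$. The sequence $\mathbb EG_n=I_{n+1}-I_n$ is nonincreasing, because it is a Bayes risk.

## 3 Asymptotic analysis

**Assumption 2 (Regular likelihood).** For each $g$ there is a linear score map $S_g:C(\Omega)\to L^2(P_g)$, with Fisher form $J_g(u)=P_g(S_gu)^2$. There is a constant $C_0>0$ with the following property. Put $M_g=e^{C_0(1+\|g\|_\infty)}$. If $\|u\|_\infty\le1/M_g$ and $\Lambda=p_{g+u}/p_g$, then for all $w$,
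$$P_g(\Lambda-1-S_gu)^2+P_g|\Lambda-1|^3\le M_g\|u\|_\infty J_g(u),\tag{2}$$
$$|J_{g+u}(w)-J_g(w)|\le M_g\|u\|_\infty J_g(w),\qquad J_g(w)\le M_g\min\{J_0(w),\|w\|_\infty^2\}.\tag{3}$$

Appendix A verifies this for density estimation, logistic and probit classification, Poisson regression, and regression with Student noise. Log-concavity is not required.

**Assumption 3 (Moments of the prior).** For some $\kappa\in(0,1]$, the variable $e^{\|f\|_\infty}+[f]_\kappa$ has finite moments of all orders under $\Pi$. Here $[f]_\kappa$ is the Hölder seminorm.

By the theorems of Kolmogorov and Fernique, this holds for every centered GP with a Hölder continuous kernel.

### 3.1 Comparison with a white noise model

Let $J$ be a continuous nonnegative quadratic form on $C(\Omega)$. Write $J(u)=\|Su\|^2$ for a linear map $S$ into $\ell^2$. Let $\Phi^J_f$ be the law of $Sf$ plus a sequence of independent standard Gaussians. Define
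$$W(f;J)=\mathrm{KL}\Big(\Phi_f^J\,\Big\|\int\Phi_g^J\,d\Pi(g)\Big),\qquad W_t(f)=W(f;tJ_f).$$
Thus $W_t(f)$ is the expected stochastic complexity in a white noise model whose metric is frozen at the target.

**Theorem 4 (White noise comparison).** Let Assumptions 2 and 3 hold. For each $\varepsilon\in(0,1)$ there is $C_\varepsilon<\infty$ such that, for all $n$,
$$\mathbb E\big(R_n(f)-W_{(1+\varepsilon)n}(f)\big)_++\mathbb E\big(W_{(1-\varepsilon)n}(f)-R_n(f)\big)_+\le C_\varepsilon .$$

*Proof sketch.* The full proof, in Appendices B and C.1, has three parts.

- **Localization step.** We partition the function space into cells of small uniform diameter. Revealing the cell of the target costs a number of nats that does not depend on $n$.
- **Comparison step.** For every prior on a cell, the information in one observation is half the prior variance in the Fisher metric, up to a small relative error. The same is true of one white noise observation.
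- **Replacement step.** A posterior on a cell is again a prior on that cell. We can therefore replace the observations one at a time without accumulating any error.

The comparison step is a dimension-free form of the weak-signal expansion of mutual information (Prelov and van der Meulen, 1993). The replacement step is the tensorization of the "more capable" order of Körner and Marton (1977). Related replacements give channel universality in matrix estimation (Krzakala, Xu and Zdeborová, 2016).

### 3.2 Asymptotics for targets drawn from the prior

The next result transfers white noise asymptotics to the original model. It also passes from the cumulative quantity $F_n$ to the error at a single sample size.

**Theorem 5 (Asymptotics for general priors).** Let Assumptions 2 and 3 hold. Let $L_t(f)$ be continuously differentiable in $t>0$. Put $N_t(f)=2t\,\partial_tL_t(f)$ and $\bar N_t=\mathbb EN_t(f)$. Suppose that:

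1. $N_t(f)$ is nonnegative and nondecreasing in $t$, and $N_t(f)/t$ is nonincreasing;
2. $\bar N_t$ is finite and tends to infinity;
3. $\mathbb E|W_t(f)-L_t(f)|=o(\bar N_t)$.

Then
$$\mathbb E\,|F_n-L_n(f)|=o(\bar N_n),\qquad \mathbb E\,\Big|G_n-\frac{N_n(f)}{2n}\Big|=o\Big(\frac{\bar N_n}{n}\Big).\tag{4}$$

Now let $\Pi$ be a centered GP with reproducing kernel Hilbert space $\mathbb H$. A form $J$ defines a trace class operator $A$ on $\mathbb H$ by $\langle h,Ah\rangle_{\mathbb H}=J(h)$. We write $A_f$ for the operator of $J_f$, and set
$$B(f;J)=\min_{h\in\mathbb H}\{\|h\|_{\mathbb H}^2+J(h-f)\}.$$
We need the following white noise version of an identity for GP regression (Jin, Banerjee and Montúfar, 2021, Proposition 3).

**Proposition 6 (White noise complexity of a GP).** With $N=\operatorname{tr}A(I+A)^{-1}$,
$$W(f;J)=\tfrac12\log\det(I+A)-\tfrac12N+\tfrac12B(f;J).$$
For fixed $J$ and $f\sim\Pi$, the variable $B(f;J)$ has mean $N$ and variance at most $2N$.

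**Theorem 7 (Asymptotics for GP priors).** Let Assumption 2 hold. Let $\Pi$ be a centered GP with a Hölder continuous kernel, and suppose that $A_0$ has infinite rank. Then (4) holds with
$$L_n(f)=\tfrac12\log\det(I+nA_f),\qquad N_n(f)=\operatorname{tr}\,nA_f(I+nA_f)^{-1}.$$

**Remark 8.** The effective dimension $N_n(f)$ takes the place of the number of parameters. The error in $F_n$ is $o(1)$ per effective parameter, as in the Clarke–Barron theorem. For rapidly decaying spectra this is finer than a relative error $o(1)$. Infinite rank is needed: in a regular $k$-dimensional model, $2nG_n$ has a $\chi^2_k$ limit and does not concentrate.

### 3.3 Asymptotics for fixed targets

For a target drawn from the prior, the last two terms in Proposition 6 cancel to leading order. For other targets they need not.

**Theorem 9 (Density estimation with a fixed target).** Consider density estimation with a prior as in Theorem 7, and fix $f\in C(\Omega)$. Let $f_n$ be the minimizer defining $B(f;nJ_f)$, and put $b_n=f_n-f$. Assume that $\operatorname{osc}b_n:=\max b_n-\min b_n\to0$. With $K_n=N_n(f)+nJ_f(b_n)$,
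$$R_n(f)=L_n(f)-\tfrac12N_n(f)+\tfrac12B(f;nJ_f)+o(K_n),$$
$$\mathbb E[G_n\mid f]=\tfrac12J_f(b_n)+\tfrac1{2n}\operatorname{tr}\,(nA_f)^2(I+nA_f)^{-2}+o(K_n/n).$$
The condition on $b_n$ holds for every $f\in\mathbb H$. For the Brownian prior it holds for every continuous $f$.

## 4 Examples

In a conditional model, $J_f(u)=\int u^2w_f$ with $w_f(x)=\rho(x)j(f(x))$. In density estimation the same holds with $w_f=p_f$, up to a term of rank one.

| Model | $w_f$ |
|---|---|
| Logistic classification | $\rho\,e^f/(1+e^f)^2$ |
| Poisson regression | $\rho\,e^f$ |
| Density estimation | $e^f/\int e^f$ |

Consider a Matérn kernel $k(x)=(2\pi)^{-d}\int\hat k(\omega)e^{i\omega x}d\omega$, with $\hat k(\omega)\sim a|\omega|^{-2\nu-d}$. Let $v_d$ be the volume of the unit ball, and put
$$\gamma=\frac d{2\nu+d},\qquad c(f)=\frac{\pi}{2\sin\pi\gamma}\,\frac{v_d\,a^\gamma}{(2\pi)^d}\int_\Omega w_f^\gamma\,dx .$$

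**Corollary 10 (Matérn priors).** For all $\nu>0$ and $d\ge1$, and each model in Appendix A,
$$n^{-\gamma}F_n\to c(f),\qquad n^{1-\gamma}G_n\to\gamma\,c(f)\qquad\text{in }L^1.$$
In density estimation with a fixed $f\in\mathbb H$, we have $R_n(f)\sim(1-\gamma)c(f)n^\gamma$ and $\mathbb E[G_n\mid f]\sim\gamma(1-\gamma)c(f)n^{\gamma-1}$.

*Proof.* We use the following theorem of Widom (1963). For continuous $w\ge0$ on $\Omega$, let $\mathsf n(\lambda)$ count the eigenvalues above $\lambda$ of the integral operator with kernel $\sqrt{w(x)}\,k(x-x')\sqrt{w(x')}$. Then, as $\lambda\to0$,
$$\mathsf n(\lambda)\sim(2\pi)^{-d}v_d(a/\lambda)^\gamma\int w^\gamma.$$
For $w=w_f$, this count differs from that of $A_f$ by at most one. Integrate it against the derivatives of $\frac12\log(1+n\lambda)$, of $n\lambda/(1+n\lambda)$, and of the square of the latter. This gives
$$L_n\sim cn^\gamma,\qquad N_n\sim2\gamma cn^\gamma,\qquad \operatorname{tr}(nA_f)^2(I+nA_f)^{-2}\sim2\gamma(1-\gamma)cn^\gamma .$$
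By (3), $N_n(f)\le2L_n(f)\le2M_fL_n(0)$, so dominated convergence applies. Now use Theorems 7 and 9. For $f\in\mathbb H$, note that $nJ_f(b_n)\le B(f;nJ_f)\le\|f\|_{\mathbb H}^2$. ∎

**Corollary 11 (The Bialek–Callan–Strong model).** Consider density estimation on $[0,1]$, with $\Pi$ the law of $\ell^{-1/2}$ times a Brownian motion. Then, in $L^1$,
$$\frac{F_n}{\sqrt n}\to\frac1{2\sqrt\ell}\int_0^1\sqrt{p_f},\qquad \sqrt n\,G_n\to\frac1{4\sqrt\ell}\int_0^1\sqrt{p_f}.$$
In particular, (1) holds. For a fixed target with $f\in H^1[0,1]$, the expectations of the left sides converge to one half of these limits.

*Proof.* Up to a term of rank one, the eigenvalue problem is $-\ell\lambda u''=p_fu$ with $u(0)=u'(1)=0$. The classical Sturm–Liouville asymptotics (Courant and Hilbert, 1953, Chapter VI) give $\mathsf n(\lambda)\sim\pi^{-1}(\ell\lambda)^{-1/2}\int\sqrt{p_f}$. The preceding proof applies with $\gamma=1/2$. A target in $H^1$ belongs to $\mathbb H$ after subtracting $f(0)$, which does not change $p_f$. ∎

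## 5 Conclusion

The parametric learning curve $k/(2n)$ extends to GP models with regular likelihoods, with $k$ replaced by the effective dimension of the Fisher operator at the target. No smoothness threshold appears, although one does appear in the asymptotic equivalence of experiments.

Two cases are not covered. Theorem 9 uses the fact that the log-likelihood of density estimation has a nonrandom Hessian, and we have not proved its analogue for classification. Noiseless labels violate Assumption 2.

# Appendix

## A Verification of the likelihood assumption

**Density estimation.** Put $S_gu=u_0:=u-P_gu$, so that $J_g(u)=\operatorname{Var}_{P_g}u$ and $\Lambda=e^{u_0}/P_ge^{u_0}$. If $\operatorname{osc}u\le2$, then $1\le P_ge^{u_0}\le1+CJ_g(u)$. Hence
$$|\Lambda-1-u_0|\le C\big(u_0^2+J_g(u)\big).\tag{5}$$
This gives (2). Since $J_g(w)=\min_cP_g(w-c)^2$, we have $J_{g+u}\le e^{2\|u\|_\infty}J_g$ for all $g$ and $u$. This gives (3).

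**Conditional models.** Put $\Lambda_v=p(y\mid t+v)/p(y\mid t)$ and $s_t=\partial_v\Lambda_v|_{v=0}$. Take $S_gu=s_{g(x)}(y)u(x)$. Suppose that, with $m=e^{C(1+|t|)}$ and for $|v|\le1/m$,
$$E_t(\partial_v^2\Lambda_v)^2+E_t|\partial_v\Lambda_v|^3\le m\,j(t),\qquad 0<j(t)\le m,\qquad |j'(t)|\le m\,j(t).$$
Taylor's formula with integral remainder, followed by integration over $x$, then gives (2) and (3). These conditions hold in the following cases.

- *Logistic or probit link $\psi$.* Here $p(y\mid t)=\psi(yt)$ and $|s_t|\le C(1+|t|)$. For $|v|\le1/(1+|t|)$, we have $|\partial_v\Lambda_v|\le C|s_t|$ and $|\partial^2_v\Lambda_v|\le C(1+|t|)|s_t|$. The function $j=\psi'^2/(\psi(1-\psi))$ is bounded, and $|(\log j)'|\le C(1+|t|)$.
- *Poisson with mean $e^t$.* Here $j=e^t$. Both derivatives equal $\Lambda_v$ times a polynomial in $y$ and $e^{t+v}$. For $|v|\le e^{-|t|}$ we have $E_t\Lambda_v^6\le C$, and Cauchy–Schwarz applies.
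- *Student noise.* Here $j$ is constant, and the first two derivatives of the log-density are bounded.

## B Helper lemmas

For a family $Q=(Q_f)$ and a prior $\pi$, write $\pi Q=\int Q_f\,d\pi$ and $I(\pi,Q)=\int\mathrm{KL}(Q_f\|\pi Q)\,d\pi$. For any distribution $Q'$,
$$\int\mathrm{KL}(Q_f\|Q')\,d\pi=I(\pi,Q)+\mathrm{KL}(\pi Q\|Q').\tag{6}$$
Let $\pi_E$ be $\pi$ conditioned on a set $E$ of mass $p>0$. Since $\pi Q\ge p\,\pi_EQ$, identity (6) gives
$$p\,I(\pi_E,Q)\le\int_E\mathrm{KL}(Q_f\|\pi Q)\,d\pi\le p\,I(\pi_E,Q)+p\log\frac1p .\tag{7}$$

We use two standard facts about white noise. First, $n$ independent observations from $\Phi^J$ are equivalent to one from $\Phi^{nJ}$. Second, if $J'\le J$, then $\Phi^{J'}$ is a randomization of $\Phi^J$, so $W(f;J')\le W(f;J)$.

**Lemma 12 (One observation).** Let $\mathcal U\subset C(\Omega)$ be a closed ball, $J$ a continuous nonnegative quadratic form, and $0<\theta\le1$. Suppose that each $g\in\mathcal U$ has a bounded linear map $S_g$ into $L^2(Q_g)$ such that, for $g+u\in\mathcal U$ and $\Lambda=dQ_{g+u}/dQ_g$,
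$$|Q_g(S_gu)^2-J(u)|\le\theta J(u),\quad Q_g(\Lambda-1-S_gu)^2\le\theta^2J(u),\quad Q_g|\Lambda-1|^3\le\theta J(u).$$
Let $\pi$ be a prior on $\mathcal U$ with mean $\bar f$, and put $V=\int J(f-\bar f)\,d\pi$. Then
$$(1-8\theta)V/2\le I(\pi,Q)\le(1+8\theta)V/2 .$$

*Proof.* The first two hypotheses give
$$|\chi^2(Q_{g+u}\|Q_g)-J(u)|\le5\theta J(u).\tag{8}$$
For $x\ge0$ we have $|x\log x-(x-1)-\frac12(x-1)^2|\le\frac12|x-1|^3$. Therefore $|\mathrm{KL}(Q_{g+u}\|Q_g)-\frac12J(u)|\le3\theta J(u)$.

Apply (6) with $Q'=Q_{\bar f}$. Its left side is within $3\theta V$ of $V/2$. Since $\int S_{\bar f}(f-\bar f)\,d\pi=0$, its last term satisfies
$$\mathrm{KL}(\pi Q\|Q_{\bar f})\le\chi^2(\pi Q\|Q_{\bar f})=\Big\|\int\Big(\frac{dQ_f}{dQ_{\bar f}}-1-S_{\bar f}(f-\bar f)\Big)d\pi\Big\|^2_{L^2(Q_{\bar f})}\le\theta^2V.\qquad∎$$

**Lemma 13 (Many observations).** There is $c_0\in(0,1)$ with the following property. Let $\varepsilon\in(0,1/2]$, and let $\mathcal U$ be the closed ball with center $g$ and radius $c_0\varepsilon^2/M_g$. Then $(1-\varepsilon)J_g\le J_f\le(1+\varepsilon)J_g$ on $\mathcal U$. For every prior $\pi$ on $\mathcal U$ and every $n$,
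$$I(\pi,\Phi^{(1-\varepsilon)nJ_g})\le I(\pi,P^{\otimes n})\le I(\pi,\Phi^{(1+\varepsilon)nJ_g}).$$

*Proof.* If $f$ and $f+u$ lie in $\mathcal U$, then $M_f\|u\|_\infty\le2e^{C_0}c_0\varepsilon^2$. By (3), also $|J_f-J_g|\le c_0\varepsilon^2J_g$. For small $c_0$, the family $P$ therefore satisfies Lemma 12 with $J=J_g$ and $\theta=\varepsilon/24$.

Consider next $\Phi^{tJ_g}$ with $t=1\pm\varepsilon$. Its likelihood ratio is $\Lambda=e^{X-\sigma^2/2}$, where $X$ is linear in $u$ and is centered Gaussian with variance $\sigma^2=tJ_g(u)\le8c_0^2\varepsilon^4$. For $\sigma\le1$,
$$E(\Lambda-1-X)^2=e^{\sigma^2}-1-\sigma^2\le\sigma^4,\qquad E|\Lambda-1|^3\le C\sigma^3 .$$
So this family satisfies Lemma 12 with $J=tJ_g$ and the same $\theta$. We have $(1-\varepsilon)(1+8\theta)\le1-8\theta$ and $1+8\theta\le(1+\varepsilon)(1-8\theta)$. This proves the case $n=1$, for every prior on $\mathcal U$.

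For general $n$, take conditionally independent observations $z_i\sim P_f$ and $z_i'\sim\Phi_f^{tJ_g}$. Put $O=(z_1,\dots,z_{i-1},z'_{i+1},\dots,z'_n)$. By the chain rule,
$$I(f;O,z_i)-I(f;O,z_i')=I(f;z_i\mid O)-I(f;z_i'\mid O).$$
The law of $f$ given $O$ is a prior on $\mathcal U$. The difference is therefore nonnegative for $t=1-\varepsilon$ and nonpositive for $t=1+\varepsilon$. Sum over $i$. ∎

**Lemma 14 (Partition).** For each $\varepsilon\in(0,1/2]$ there is a countable partition $(U_k)$ of a set of full prior mass, with points $g_k\in U_k$, such that $U_k$ lies in the ball of Lemma 13 around $g_k$ and
$$H_\varepsilon:=-\sum_k\Pi(U_k)\log\Pi(U_k)<\infty .$$

*Proof.* First partition by the integer $m=\lceil e^{\|f\|_\infty}+[f]_\kappa\rceil$. It has finite mean and hence finite entropy. On level $m$ we have $M_f\le(em)^{C_0}$. Divide this level into sets of uniform diameter at most $\delta_m=c_0\varepsilon^2(em)^{-C_0}$. The entropy bound for Hölder balls (Kolmogorov and Tikhomirov, 1959) shows that $\exp(C(m/\delta_m)^{d/\kappa})$ sets suffice. The logarithm of this number has finite mean by Assumption 3. ∎

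**Lemma 15 (Fluctuations).** We have $\mathbb E|F_n-R_n(f)|\le C+4\sqrt{n\,\mathbb EG_{n-1}}$.

*Proof.* Use the partition with $\varepsilon=1/2$, and let $k$ be the cell of $f$. Let $F_n^*$ be the stochastic complexity computed with the prior $\Pi_{U_k}$. The difference $F_n-F_n^*$ is at most $-\log\Pi(U_k)$, and its mean is $I(k;D_n)\ge0$. Hence $\mathbb E|F_n-F_n^*|\le2H_{1/2}$. It therefore suffices to bound the conditional variance of $F_n^*$.

By the Efron–Stein inequality and symmetry,
$$\mathbb E\operatorname{Var}(F_n^*\mid f)\le n\,\mathbb E(F_n^*-F_{n-1}^*)^2 .$$
Let $\pi$ be the law of $f$ given $(k,D_{n-1})$. Then $F_n^*-F_{n-1}^*=\log\frac{dP_f}{d(\pi P)}(z_n)$. Use $x\log^2x\le(x-1)^2$, convexity of $\chi^2$, inequality (8) and Lemma 12. The conditional second moment of this increment is at most
$$\int\chi^2(P_f\|\pi P)\,d\pi\le\iint\chi^2(P_f\|P_{f'})\,d\pi\,d\pi\le4V\le16\,I(\pi,P).$$
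Finally $\mathbb EI(\pi,P)=I(f;z_n\mid k,D_{n-1})\le\mathbb EG_{n-1}$, since $k$ is a function of $f$. ∎

**Lemma 16 (Increments on an event).** For any event $E$ determined by $(f,D_n)$ and any $m\ge1$,
$$\mathbb E[1_E(F_{n+m}-F_n)]\le m\,\mathbb E[1_EG_n]+1 .$$

*Proof.* Condition on $D_n$. Put $\pi=\Pi_n$, and let $p$ be the posterior mass of $E$. We may assume $p>0$. Apply (7), then subadditivity of information, then (7) again:
$$\int_E\mathrm{KL}(P_f^{\otimes m}\|\pi P^{\otimes m})\,d\pi\le pI(\pi_E,P^{\otimes m})+1\le mp\,I(\pi_E,P)+1\le m\int_E\mathrm{KL}(P_f\|\pi P)\,d\pi+1.$$
Now average over $D_n$. ∎

## C Proof of the main results

### C.1 The white noise comparison

*Proof of Theorem 4.* By convexity, $W_t(f)\le\frac t2\int J_f(f-g)\,d\Pi(g)$, which is integrable. Take the partition of Lemma 14, and put $\lambda=(1+\varepsilon)/(1-\varepsilon)$. For a measurable set $E$, let $E_k=E\cap U_k$ and $p_k=\Pi(E_k)$. Comparing with the partition refined by $E$ gives $\sum_kp_k\log(1/p_k)\le H_\varepsilon+\log2$.

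By (7), Lemma 13 and monotonicity of $W$ in $J$,
$$\int_{E_k}R_n\,d\Pi-p_k\log\frac1{p_k}\le p_kI(\Pi_{E_k},P^{\otimes n})\le p_kI(\Pi_{E_k},\Phi^{(1+\varepsilon)nJ_{g_k}})\le\int_{E_k}W_{\lambda n}\,d\Pi .$$
In the same way,
$$\int_{E_k}W_{n/\lambda}\,d\Pi-p_k\log\frac1{p_k}\le p_kI(\Pi_{E_k},\Phi^{(1-\varepsilon)nJ_{g_k}})\le p_kI(\Pi_{E_k},P^{\otimes n})\le\int_{E_k}R_n\,d\Pi .$$
Sum over $k$, taking $E=\{R_n>W_{\lambda n}\}$ in the first display and $E=\{W_{n/\lambda}>R_n\}$ in the second. Since $\lambda$ can be arbitrarily close to one, the theorem follows. ∎

### C.2 Targets drawn from the prior

*Proof of Theorem 5.* For $s\le t$, the first hypothesis gives
$$\tfrac12N_s\log\tfrac ts\le L_t-L_s\le\tfrac12N_t\log\tfrac ts,\qquad N_s\le N_t\le\tfrac tsN_s.\tag{9}$$
Together with Theorem 4 and the third hypothesis, this yields, for $\varepsilon\le1/2$,
$$\mathbb E|R_n-L_n|\le C\varepsilon\bar N_n+C_\varepsilon+o(\bar N_n).$$
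Hence $\mathbb E|R_n-L_n|=o(\bar N_n)$.

Let $m=\lceil\varepsilon n\rceil$. Since $\mathbb EG_n$ is nonincreasing,
$$m\,\mathbb EG_n\le I_n-I_{n-m}\le\tfrac12\bar N_n\log\tfrac n{n-m}+o(\bar N_n).$$
Letting $n\to\infty$ and then $\varepsilon\to0$ gives
$$2n\,\mathbb EG_n\le(1+o(1))\bar N_n.\tag{10}$$
Lemma 15 now gives $\mathbb E|F_n-R_n|=O(\bar N_n^{1/2})$. This proves the first part of (4).

For the second part, apply Lemma 16 to $E=\{2nG_n<N_n(f)\}$. By the first part and (9),
$$m\,\mathbb E[1_EG_n]\ge\tfrac12\log(1+m/n)\,\mathbb E[1_EN_n]-o(\bar N_n).$$
Thus $\mathbb E(N_n-2nG_n)_+\le\varepsilon\bar N_n+o(\bar N_n)$ for every $\varepsilon$. Finally,
$$\mathbb E|2nG_n-N_n|=2\,\mathbb E(N_n-2nG_n)_++\mathbb E(2nG_n-N_n),$$
and (10) shows that this is $o(\bar N_n)$. ∎

*Proof of Proposition 6.* Under the prior, $Sf\sim\mathcal N(0,\Sigma)$, where $\Sigma$ has the same nonzero eigenvalues $a_p$ as $A$. The formula for the divergence between Gaussian measures gives
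$$2W(f;J)=\log\det(I+\Sigma)-\operatorname{tr}\Sigma(I+\Sigma)^{-1}+\langle Sf,(I+\Sigma)^{-1}Sf\rangle .$$
The last term is the value of the ridge problem defining $B(f;J)$. Under the prior it has the law of $\sum_p\zeta_p^2\,a_p/(1+a_p)$, with independent standard Gaussians $\zeta_p$. ∎

*Proof of Theorem 7.* The first hypothesis of Theorem 5 is immediate. The functional $B(f;J)$ is increasing in $J$, and $B(f;cJ)\le cB(f;J)$ for $c\ge1$. Taking means shows that the effective dimension has the same two properties.

Put $\nu_t=N_t(0)$, which tends to infinity. By (3), $N_t(f)\le M_f\nu_t$. Also $N_t(f)\ge\nu_t/2$ on a ball around zero, and this ball has positive prior mass. Hence $\bar N_t\asymp\nu_t$, which gives the second hypothesis.

By Proposition 6, it remains to show that $X_t=(B(f;tJ_f)-N_t(f))/\nu_t$ tends to zero in $L^1$. We have $B(f;tJ_f)\le M_fB(f;tJ_0)$. The ratio $B(f;tJ_0)/\nu_t$ is bounded in $L^2$ for $t\ge1$, and $M_f$ has all moments. So the family $Y_t=(B(f;tJ_f)+N_t(f))/\nu_t$, which dominates $|X_t|$, is uniformly integrable.

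On a cell $U_k$ of Lemma 14,
$$|X_t|\le\frac{|B(f;tJ_{g_k})-N_t(g_k)|}{\nu_t}+2\varepsilon Y_t .$$
For each fixed $k$, the first term has mean $O(\nu_t^{-1/2})$ by Proposition 6. Finitely many cells carry all but an arbitrarily small mass. Uniform integrability then gives $\limsup_t\mathbb E|X_t|\le C\varepsilon$. ∎

### C.3 Fixed targets

Here $f$ is fixed and $\mathbb E$ averages over the data. Write $P=P_f$, $J=J_f$, $A=A_f$ and $\Gamma=(I+nA)^{-1}$. For $g=f+h$, put
$$h_0=h-Ph,\qquad\omega=\operatorname{osc}h,\qquad\Psi(h)=\log Pe^{h_0}.$$
The posterior and its quadratic approximation are
$$d\Pi_n=Z^{-1}e^{\sum_ih_0(x_i)-n\Psi(h)}\,d\Pi,\qquad dQ=Z_Q^{-1}e^{\sum_ih_0(x_i)-nJ(h)/2}\,d\Pi .$$
Thus $F_n=-\log Z$, and
$$F_n=-\log Z_Q+nE_Q[\Psi-J/2]-\mathrm{KL}(Q\|\Pi_n).\tag{11}$$
Let $\hat P_Q=\int P_g\,dQ(g)$.

We use one elementary inequality. Suppose that $dP''\propto e^\Delta dP'$, that $P'\varrho=0$, and that $|\varrho|\le1$. Expanding $\mathrm{KL}((1\pm\varrho)P'\|P'')\ge0$ and using $\mathrm{KL}\le\chi^2$ gives
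$$|P'(\varrho\Delta)|\le\mathrm{KL}(P'\|P'')+P'\varrho^2.\tag{12}$$

The next lemma bounds the approximation error by expectations under $Q$ alone. Its proof uses the transport method of Talagrand (1996) and Cordero-Erausquin (2002).

**Lemma 17 (Error of the quadratic approximation).** There are constants $C,\omega_0>0$ such that, for every sample,
$$\mathrm{KL}(Q\|\Pi_n)+\tfrac n2\mathrm{KL}(\hat P_Q\|\hat P_n)\le CE_Q\big[n\omega^2J(h)+n^2(\omega-\omega_0)_+^2\big].$$

*Proof.* First replace the prior by the law of $\sum_{p\le r}\zeta_pe_p$, where $(e_p)$ is an orthonormal basis of $\mathbb H$. In these coordinates, $\Pi_n\propto e^{-U}$ and $Q\propto e^{-U_0}$, with $U-U_0=n(\Psi-J/2)$.

Let $T(g)=g+\Delta(g)$ be the increasing triangular map transporting $Q$ to $\Pi_n$. By change of variables,
$$\mathrm{KL}(Q\|\Pi_n)=E_Q[U(g)-U(g+\Delta)+\log\det DT].$$
We have $\log\det DT\le\operatorname{div}\Delta$. Gaussian integration by parts gives $E_Q\operatorname{div}\Delta=E_Q\langle\nabla U_0,\Delta\rangle$. It is justified because each coordinate of $T$ is square integrable and increasing in its own variable. Moreover,
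$$U(g+\Delta)-U(g)-\langle\nabla U(g),\Delta\rangle=\tfrac12\|\Delta\|_{\mathbb H}^2+n\,\mathrm{KL}(P_g\|P_{g+\Delta}).$$
The derivative of $\Psi-J/2$ is the signed measure $\mu_h=P_g-(1+h_0)P$, which has total mass zero. We obtain
$$\mathrm{KL}(Q\|\Pi_n)+E_Q\big[\tfrac12\|\Delta\|^2_{\mathbb H}+n\,\mathrm{KL}(P_g\|P_{g+\Delta})\big]\le nE_Q|\mu_h(\Delta)|.\tag{13}$$

By (5), we can choose $\omega_0$ so that $|d\mu_h/dP_g|\le C(h_0^2+J(h))\le1/2$ whenever $\omega\le2\omega_0$. In that case (12), with $\varrho=2\,d\mu_h/dP_g$, gives
$$|\mu_h(\Delta)|\le\tfrac12\mathrm{KL}(P_g\|P_{g+\Delta})+C\omega^2J(h).$$
If $\omega>2\omega_0$, we use $\|\Delta\|_\infty\le C\|\Delta\|_{\mathbb H}$ to get
$$n|\mu_h(\Delta)|\le n(2+\omega)\|\Delta\|_\infty\le\tfrac12\|\Delta\|_{\mathbb H}^2+Cn^2(\omega-\omega_0)^2 .$$
Insert these bounds in (13). Joint convexity gives $\mathrm{KL}(\hat P_Q\|\hat P_n)\le E_Q\mathrm{KL}(P_g\|P_{g+\Delta})$. This proves the claim for the truncated prior, with constants independent of $r$.

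The partial sums converge uniformly almost surely, and the supremum of their norms has all exponential moments. By dominated convergence, $Z$, $Z_Q$, both predictive densities, and the $Q$-expectations in (11) and in the claim all converge as $r\to\infty$. Identity (11) and lower semicontinuity of KL finish the proof. ∎

*Proof of Theorem 9.* Call a sequence *negligible* if it is $O(n^{-a})$ for every $a$.

**The Gaussian measure $Q$.** Let $\varphi_x\in\mathbb H$ represent the functional $v\mapsto v(x)-Pv$. Then $A=P[\varphi_x\otimes\varphi_x]$. Completing the square shows that, under $Q$,
$$h=b_n+\xi+u,\qquad\xi=\Gamma\sum_i\varphi_{x_i}.$$
Here $u$ is a centered GP, independent of the data, whose reproducing kernel norm is $\langle v,\Gamma^{-1}v\rangle^{1/2}$. It also shows that
$$-\log Z_Q=L_n(f)+\tfrac12B(f;nJ)-\sum_i(b_n(x_i)-Pb_n)-\tfrac12\Big\langle\sum_i\varphi_{x_i},\xi\Big\rangle .$$
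Taking expectations gives
$$\mathbb E[-\log Z_Q]=W_n(f),\qquad \mathbb EJ(b_n+\xi)=J(b_n)+\tfrac1n\operatorname{tr}(nA\Gamma)^2,\qquad n\,\mathbb EE_QJ(h)\le2K_n.\tag{14}$$

**Uniform smallness under $Q$.** Put $\|v\|_\Gamma^2=\langle v,\Gamma v\rangle$. Choose $\kappa\in(0,1]$ with $\|\varphi_x-\varphi_{x'}\|_{\mathbb H}\le C|x-x'|^\kappa$. If $\|v\|_{\mathbb H}^2+nJ(v)\le1$, then $v-Pv$ has bounded Hölder seminorm and $L^2$ norm $O(n^{-1/2})$. Its uniform norm is therefore $O(n^{-s})$, where $s=\kappa/(2\kappa+d)$. By duality, $\|\varphi_x\|_\Gamma\le Cn^{-s}$. Taking the geometric mean of the two bounds gives
$$\|\varphi_x-\varphi_{x'}\|_\Gamma\le Cn^{-s/2}|x-x'|^{\kappa/2}.$$

For $v\in\mathbb H$, the variable $\langle v,\xi\rangle$ is a sum of independent centered terms bounded by $C\|v\|_\Gamma$. Its variance is at most $\|v\|_\Gamma^2$, since $n\Gamma A\Gamma\preceq\Gamma$. By Bernstein's inequality, its $L^q$ norm is at most $C_q\|v\|_\Gamma$. The Gaussian increment $u(x)-u(x')$ has variance $\|\varphi_x-\varphi_{x'}\|_\Gamma^2$. Kolmogorov's continuity criterion now gives, for every $q$,
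$$\|\operatorname{osc}\xi\|_{L^q}+\|\operatorname{osc}u\|_{L^q}\le C_qn^{-s/2}.$$

Put $\eta=\operatorname{osc}b_n+2n^{-s/4}$, which tends to zero. Then $\mathbb EE_Q[(1+\omega)^q1_{\omega>\eta}]$ is negligible for every $q$. Since $K_n\to\infty$ and $\eta\ge n^{-s/4}$, negligible terms can be absorbed in the bounds below. Lemma 17 and (14) yield
$$\mathbb E\,\mathrm{KL}(Q\|\Pi_n)+n\,\mathbb E\,\mathrm{KL}(\hat P_Q\|\hat P_n)\le C\eta^2K_n.\tag{15}$$

**Stochastic complexity.** We have $|\Psi-J/2|\le C\omega J$ when $\omega\le1$, and $|\Psi-J/2|\le\omega^2$ always. So (11), (14) and (15) give $R_n(f)=W_n(f)+O(\eta K_n)$. By Proposition 6, this is the first claim.

**Generalization error.** Fernique's theorem gives $F_n\ge-Cn^2$, and Jensen's inequality gives $F_{n+1}\le Cn$. Hence $G_n\le Cn^2$ for every sample. The event $\{\operatorname{osc}\xi>n^{-s/4}\}$ therefore contributes negligibly to $\mathbb EG_n$. The same holds for $\mathbb EJ(b_n+\xi)$. We work on the complement of this event.

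Put $\chi=d\hat P_Q/dP-1$. Average (5) over $u$. The part where $\operatorname{osc}u>n^{-s/4}$ is negligible, because $\Gamma\preceq I$ bounds the exponential moments of $\operatorname{osc}u$ by those of the prior. Up to negligible terms, we obtain
$$\|\chi\|_\infty\le C\eta,\qquad P\big(\chi-(b_n+\xi)_0\big)^2\le C\eta^2E_QJ(h).$$
Since $J(b_n+\xi)\le E_QJ(h)$, it follows, again up to negligible terms, that
$$\mathrm{KL}(P\|\hat P_Q)=P[\chi-\log(1+\chi)]=\tfrac12J(b_n+\xi)+O(\eta E_QJ(h)).$$

Let $\mathcal K=\mathrm{KL}(\hat P_Q\|\hat P_n)$ and $\Delta=\log(d\hat P_n/d\hat P_Q)$. Then
$$G_n-\mathrm{KL}(P\|\hat P_Q)=\mathcal K-(P-\hat P_Q)\Delta .$$
Apply (12) with $P'=\hat P_Q$ and $\varrho=\eta\,(dP/d\hat P_Q-1)$. For large $n$ it gives $|(P-\hat P_Q)\Delta|\le\mathcal K/\eta+2\eta P\chi^2$. Taking expectations and using (14) and (15),
$$\mathbb E\big|G_n-\tfrac12J(b_n+\xi)\big|\le C\eta K_n/n .$$
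The second claim follows from (14).

**The condition on $b_n$.** If $f\in\mathbb H$, then $b_n=-\Gamma f$. Hence $|b_n(x)-Pb_n|\le\|\varphi_x\|_\Gamma\|f\|_{\mathbb H}$, which tends to zero uniformly in $x$.

For the Brownian prior, hold $P$ fixed. For continuous $v$, let $T_nv$ minimize $\ell\int w'^2+nP(w-v)^2$ over $w\in H^1$. Then $T_nf-f=b_n-Pb_n$. The map $T_n$ is linear. It satisfies $\|T_nv\|_\infty\le\|v\|_\infty$, because clipping $w$ at $\pm\|v\|_\infty$ increases neither term. The argument of the preceding paragraph gives $T_nv\to v$ uniformly for $v\in H^1$. Since $H^1$ is dense in $C[0,1]$, the same holds for $v=f$. ∎
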